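# Estimating Sequence Prediction Errors without Labels from a Known, Generic Language Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the error rate of a single sequence predictor can be recovered from its unlabeled outputs when the distribution of the label strings is known. Its substitutions, insertions and deletions may follow any noise model with $s$ states. We prove that for almost every hidden Markov language model with at least $48(l+q)s^4$ states, where $l$ and $q$ are the alphabet sizes, the output distribution determines the per-symbol error rate on long strings. This holds for all $s$-state noise models simultaneously. If runs of insertions are bounded, the output distribution also determines the probability of each output of length at least $2s$ given each label string. For a fixed common alphabet, order $s$ states are necessary for the first conclusion and order $s^2$ for the second. We give convergence rates for bounded insertions. We also give a closed form estimator of overlap scores for any finite family of noise models, when the language model has a known Gaussian loglinear component whose features are sufficiently rare.

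**Keywords:** structured prediction, unsupervised risk estimation, identifiability, finite-state transducers, hidden Markov models

## 1. Introduction

A speech or handwriting recognizer maps an input $x$ to a string $\hat y=f(x)$, which is meant to match a label string $y$. Its quality is measured by the risk

$$R(f)=\mathsf E\,L(y,\hat y).$$

The usual loss is the edit distance $\mathrm{ed}(y,\hat y)$, the least number of substitutions, insertions and deletions that turn one string into the other. Dividing by the length of $y$ gives the word or character error rate. Our task is to estimate such quantities from the outputs $\hat y^{(1)},\dots,\hat y^{(n)}$ on independent unlabeled inputs.

Donmez, Lebanon, and Balasubramanian (2010) showed that risks can sometimes be estimated without labels if the marginal $p(y)$ is known. For one classifier and one population, their consistency result needs symmetric errors, so that a single number describes the noise. They observe that a general $2\times2$ confusion matrix is already unidentifiable. They close by suggesting noisy channels and structured prediction as further applications.

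For strings the noise is much more complicated. Errors come in bursts, depend on context, and destroy the alignment between labels and outputs. The marginal is also much richer. It is now a language model, and it can be obtained from text that is not paired with any input. We show that the outcome depends on the relative sizes of the two models.

- A generic hidden Markov language model with order $s^4$ states determines the long-run error rate of every $s$-state noise model (Theorem 1 and Corollary 2). The errors need not be independent, and the predictor need not be better than chance.
- Some such size requirement is unavoidable. A noise model with more states than the language model can be perfect or useless with the same output distribution (Proposition 8).
- With bounded insertions and the same language model, all bounded risks can be estimated at a rate $n^{-c}$, up to the probability of a short output (Theorem 9). For memoryless noise of bounded length, with deletion probabilities bounded away from one, the rate is $n^{-1/2}$ and there is no such remainder (Theorem 10).
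- If the language model has a known Gaussian loglinear component with rare features, such as long $k$-grams, a closed form statistic estimates how many features the output shares with the unseen label (Theorem 11). Here the noise need not be finite-state.

Section 2 describes the framework and Section 3 two extensions. Sections 4 and 5 treat identifiability and convergence rates. Section 6 gives the closed form estimator, and Section 7 discusses related work and limitations.

## 2. Unsupervised Risk Estimation Framework for Strings

Labels are finite strings over an alphabet $\mathcal A$ of size $l\ge2$. Outputs are finite strings over an alphabet $\mathcal B$ of size $q\ge1$, often equal to $\mathcal A$. We write $|y|$ for length and $\varnothing$ for the empty string. The noise model of the predictor is

$$K(u|y)=P(f\text{ outputs }u\mid\text{the label is }y).$$

It accounts for the randomness of the input as well as that of the predictor. The observed outputs have distribution

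$$pK(u)=\sum_y p(y)K(u|y).$$

### 2.1 Language Models

A *$d$-state language model* is a distribution

$$p(y)=\alpha^\top M_y\beta,\qquad M_y=M_{y_1}\cdots M_{y_{|y|}}.$$

Here $\alpha$ is a probability vector, the $M_a$ are nonnegative $d\times d$ matrices, and $\beta=(I-\sum_aM_a)\mathbf 1$ has positive entries. Thus a hidden chain in state $i$ either emits $a$ and moves to $j$, with probability $M_a(i,j)$, or stops, with probability $\beta_i$. The powers of $\sum_aM_a$ decay geometrically, and so does the tail of $|y|$.

We call the model *generic* if $\alpha_1,\dots,\alpha_{d-1}$ and the $ld^2$ entries of the $M_a$ are algebraically independent over $\mathbb Q$. Lebesgue almost every model is generic.

### 2.2 Noise Models

An *$r$-state automaton* consists of real $r\times r$ matrices $T_a$ for $a\in\mathcal A$ and $W_b$ for $b\in\mathcal B$, and vectors $\lambda,\rho\in\mathbb R^r$. Their entries are its *weights*. A path starts in state $i$ with weight $\lambda_i$. Each step from $i$ to $j$ either reads a label symbol $a$, with weight $T_a(i,j)$, or writes an output symbol $b$, with weight $W_b(i,j)$. The path stops in state $j$ with weight $\rho_j$. The weight of a path is the product of these weights. The automaton computes the function

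$$\Delta(u|y)=\text{total weight of the paths that read }y\text{ and write }u.$$

An *$s$-state noise model* is a function $K$ computed by an $s$-state automaton with weights in $[0,1]$, such that $\sum_uK(u|y)=1$ for every $y$. It has *bounded insertions* if the states can be numbered so that every $W_b$ is strictly upper triangular. In that case $K(u|y)=0$ for $|u|\ge s(|y|+1)$.

We mention three special cases.

**Memoryless noise.** Each symbol $a$ is replaced independently by a string of length at most $m$, drawn from a distribution $w_a$. The pieces are concatenated without separators. Storing the part not yet written takes $s=1+q+\dots+q^m$ states.

**Context and bursts.** The replacement may also depend on a hidden state with $t$ values, which evolves with the labels and outputs. This multiplies $s$ by $t$. Dependence on a few future labels is obtained by guessing them and giving wrong guesses weight zero.

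**Unbounded insertions.** Cycles of writing steps produce arbitrarily long runs of inserted symbols. Finite-state channels of this kind are classical in speech recognition (Bahl and Jelinek, 1975).

### 2.3 The Estimator

Let $\hat\nu$ be the empirical distribution of the outputs. Given a compact family of noise models, we use

$$\hat K\in\arg\min_K\|pK-\hat\nu\|_2,\qquad \hat R=\sum_{y,u}p(y)\hat K(u|y)L(y,u).\tag{1}$$

Since $\mathsf E\|\hat\nu-pK\|_2^2\le1/n$, a true model $K$ in the family satisfies

$$\mathsf E\|p\hat K-pK\|_2\le 2/\sqrt n.\tag{2}$$

The difficulty is to pass from the output distribution to the risk.

## 3. Extensions: Output Correction and Other Language Models

An estimate of $K$ can be used to improve the predictor. We replace an output $u$ by a string $y'$ that minimizes $\sum_yp(y)\hat K(u|y)L(y,y')$. Any correction rule $h$ defines a new loss $L(y,h(u))$. The bounds of Section 5 hold uniformly over losses with values in $[0,1]$, so twice those bounds control the excess risk of this rule over the best correction. Since $\mathcal B$ is arbitrary, the output may also be a cipher text or a quantized speech signal. The rule is then a recognizer learned without paired data.

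The label distribution need not be a hidden Markov model. Proposition 7 shows that identifiability holds for an arbitrary distribution of finite mean length, once it is mixed with an arbitrarily small amount of almost any sufficiently large hidden Markov model.

## 4. Identifiability of the Error Rate

The *rank* of a function $\Delta(u|y)$ is its rank as an infinite real matrix indexed by $y$ and $u$.

**Theorem 1** *Let $s\ge2$, and let $p$ be a generic language model with $d\ge48(l+q)s^4$ states. If $K$ and $K'$ are $s$-state noise models with $pK=pK'$, then $K-K'$ has finite rank. If both have bounded insertions, then*

$$K(u|y)=K'(u|y)\qquad\text{for all }y\text{ and all }|u|\ge2s.$$

The noise models are chosen after $p$ and may depend on it in any way.

Let $E_K(y)=\sum_uK(u|y)\,\mathrm{ed}(y,u)$. The error rate on strings of length $N$ is $e_N(K)=\mathsf E[E_K(y)\mid |y|=N]/N$.

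**Corollary 2** *Under the assumptions of Theorem 1,*

$$\sup_y|E_K(y)-E_{K'}(y)|<\infty,\qquad\text{and hence}\qquad e_N(K)-e_N(K')=O(1/N).$$

*With bounded insertions the supremum is at most $2s$, and the two edit risks differ by at most $2s\,P(|\hat y|<2s)$.*

**Proof** Put $\Delta=K-K'$. For fixed $y$, the generating function of the output length is rational, has nonnegative coefficients, and converges at 1. Its radius of convergence therefore exceeds 1, so the output length has finite mean.

The rows $\Delta(\cdot|y)$ span a finite-dimensional space, on which all norms are equivalent. Thus, for a constant $C$ independent of $y$,

$$\sum_u(1+|u|)\,|\Delta(u|y)|\le C\sum_u|\Delta(u|y)|\le2C.$$

The first claim follows because $\sum_u\Delta(u|y)=0$ and $|\mathrm{ed}(y,u)-|y||\le|u|$.

With bounded insertions, $K(\cdot|y)$ and $K'(\cdot|y)$ differ only on $\{|u|<2s\}$, to which they give equal mass. On this set $\mathrm{ed}(y,u)$ varies by less than $2s$. ■

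We derive Theorem 1 from a statement about signed automata. Let $g_u(y)\in\mathbb R^r$ list, for each starting state, the total weight of the paths that read $y$ and write $u$, omitting the initial weight. Then

$$\Delta_u:=\Delta(u|\cdot)=\lambda^\top g_u.$$

We call an automaton *tame* if, for each $u$, $\|g_u(y)\|$ grows at most polynomially in $|y|$. The number of weights of an $r$-state automaton is

$$D=(l+q)r^2+2r.$$

**Proposition 3** *Let $r\ge4$, and let $p$ be generic with $d\ge3(l+q)r^4$ states. If $\Delta$ is computed by a tame $r$-state automaton and $p\Delta=0$, then $\Delta$ has finite rank.*

The proof has three parts. Infinite rank is witnessed by $D+1$ outputs that have few suffixes in total. The hidden states of a generic language model keep the corresponding functions $\Delta_u$ linearly independent. This leaves more equations on $\alpha$ than $D$ weights can satisfy.

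### 4.1 A Small Witness of Infinite Rank

We identify a function $\psi$ on label strings with the noncommutative power series $\sum_y\psi(y)y$. Splitting a path at its first step gives

$$g_\varnothing=\rho+\sum_a aT_ag_\varnothing,\qquad g_{bu}=W_bg_u+\sum_a aT_ag_{bu}.\tag{3}$$

Hence $g_{bu}=Z_bg_u$, where $Z_b=(I-\sum_aaT_a)^{-1}W_b$. With $h_v=\lambda^\top Z_{v_1}\cdots Z_{v_{|v|}}$ we have $\Delta_{vu}=h_vg_u$.

The ring of real power series in finitely many noncommuting variables embeds in a division ring $\mathbb D$, by the Malcev–Neumann construction (Neumann, 1949). Counting dimensions over such a ring to study automata with several tapes is an idea of Harju and Karhumäki (1991).

**Lemma 4** *Let $\Delta$ be computed by an $r$-state automaton.*

*(a) There is a set $V$ of at most $r$ outputs, each of length less than $r$, with the following property. If a finite real relation $\sum_uc_u\Delta_{vu}=0$ holds for all $v\in V$, then it holds for all $v$.*

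*(b) If $\Delta_u=0$ for all sufficiently long $u$, then $\Delta_u=0$ whenever $|u|\ge r$.*

**Proof** (a) Let $H_j$ be the left $\mathbb D$-span of $\{h_v:|v|\le j\}$. Since $H_{j+1}=H_0+\sum_bH_jZ_b$, the sequence is constant once two consecutive terms agree. All dimensions are at most $r$, so $H_{r-1}$ contains every $h_v$. Let $V$ index a basis chosen among the $h_v$ with $|v|<r$. The relation reads $h_v\sum_uc_ug_u=0$, and it passes to left linear combinations.

(b) Let $H^j$ be the left span of $\{h_v:|v|\ge j\}$. This sequence decreases and satisfies $H^{j+1}=\sum_bH^jZ_b$. Thus $H^j=H^r$ for all $j\ge r$. By assumption $H^j$ annihilates $g_\varnothing$ for large $j$, so $H^r$ does too. ■

**Lemma 5** *If such a $\Delta$ has infinite rank, there is a suffix-closed set $U$ of at most $2r(D+1)$ outputs such that $\{\Delta_u:u\in U\}$ spans at least $D+1$ real dimensions.*

**Proof** Associate with $u$ the family $\Delta^u=(\Delta_{vu})_v$. These families span an infinite-dimensional real space. For each $b$, the linear map $(\psi_v)_v\mapsto(\psi_{vb})_v$ takes $\Delta^u$ to $\Delta^{bu}$.

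Start with $U_0=\{\varnothing\}$. As long as $U_0$ is finite, the span of $\{\Delta^u:u\in U_0\}$ is not invariant under all these maps, since it would then contain every $\Delta^u$. We can therefore add a word $bu$, with $u\in U_0$, and keep the families independent. Continue until $|U_0|=rD+1$. The set $U_0$ is suffix-closed.

By Lemma 4(a), the truncated families $(\Delta_{vu})_{v\in V}$, $u\in U_0$, are still independent. They lie in $\mathcal S^{|V|}$, where $\mathcal S$ is the span of the $\Delta_{vu}$ with $v\in V$ and $u\in U_0$. Thus $r\dim\mathcal S\ge rD+1$, and $\dim\mathcal S\ge D+1$.

Choose $D+1$ such words $vu$ with independent $\Delta_{vu}$, and add them and their suffixes to $U_0$. Each contributes fewer than $r$ new words. ■

### 4.2 What a Generic Language Model Can Distinguish

For a function $\psi$ of polynomial growth, define

$$\mathrm{ev}(\psi)=\sum_y\psi(y)M_y\beta\in\mathbb R^d,\qquad(\partial_a\psi)(y)=\psi(ay).$$

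Coordinate $i$ of $\mathrm{ev}(\psi)$ is the mean of $\psi$ when the language model starts in state $i$. We have

$$\mathrm{ev}(\psi)=\psi(\varnothing)\beta+\sum_aM_a\,\mathrm{ev}(\partial_a\psi).\tag{4}$$

For a finite suffix-closed set $U$, let $\mathcal V_U$ be the real span of the $r|U|$ coordinate functions of the $g_u$, $u\in U$. By (3) and induction on $|u|$, this space is closed under every $\partial_a$.

We will use the following consequence of Cramer's rule. If linearly independent functions take values in a field $F\subset\mathbb R$, then any $F$-valued function in their real span has its coefficients in $F$.

**Lemma 6** *Suppose that the automaton is tame, the entries of the $M_a$ are algebraically independent, and $d>r|U|+D+lr^2$. Then $\mathrm{ev}$ is injective on $\mathcal V_U$.*

**Proof** We first remove the dependence of $\beta$ on the $M_a$. Let $G$ be a positive diagonal matrix whose diagonal entries are algebraically independent over $\mathbb Q(M)$. Replace $M_a$ by $GM_aG^{-1}$ and $\beta$ by $G\beta$. This multiplies $\mathrm{ev}$ by $G$ and preserves (4). In the new variables, $G\mathbf 1=(I-\sum_aM_a)^{-1}\beta$. So the new variables determine $G$ and the old matrices rationally. It follows that all $d(1+ld)$ entries of

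$$H=[\,\beta\mid M_1\mid\cdots\mid M_l\,]$$

are algebraically independent.

Suppose the lemma fails, and take a counterexample $U$ of least size. Let $\mathcal N\ne0$ be the kernel of $\mathrm{ev}$ on $\mathcal V_U$. Removing a longest word from $U$ gives a subspace of codimension at most $r$ on which $\mathrm{ev}$ is injective. Hence $h=\dim\mathcal N\le r$. Put

$$\mathcal N'=\{\psi\in\mathcal V_U:\psi(\varnothing)=0\text{ and }\partial_a\psi\in\mathcal N\text{ for all }a\}.$$

By (4), $\mathcal N'\subset\mathcal N$. The inclusion is strict. Indeed, choose a nonzero $\psi\in\mathcal N$ whose support contains a word of least possible length. If $\psi\in\mathcal N'$, some $\partial_a\psi$ is a nonzero element of $\mathcal N$ with a shorter word in its support.

Let $t=\dim\mathcal N-\dim\mathcal N'\ge1$. Choose a basis $\kappa_1,\dots,\kappa_h$ of $\mathcal N$ whose last $h-t$ members span $\mathcal N'$. For $i>t$ there are real numbers $c^a_{ij}$ such that

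$$\kappa_i(\varnothing)=0,\qquad\kappa_i(ay)=\sum_jc^a_{ij}\kappa_j(y).\tag{5}$$

Let $F_1$ be the field generated by the $D$ weights, the at most $lr^2$ numbers $c^a_{ij}$, and $tr|U|$ coefficients expressing $\kappa_1,\dots,\kappa_t$ through the coordinate functions. By (5) and induction on $|y|$, every $\kappa_i$ is $F_1$-valued.

Complete the $\kappa_i$ to a basis of $\mathcal V_U$ by coordinate functions $\psi_1,\dots,\psi_k$. Adjoin to $F_1$ the $kd$ entries of the vectors $\mathrm{ev}(\psi_i)$, and call the result $F_2$. Its transcendence degree over $\mathbb Q$ satisfies

$$\operatorname{trdeg}F_2\le D+lr^2+tr|U|+kd.\tag{6}$$

Every $F_1$-valued $\psi\in\mathcal V_U$ has $\mathrm{ev}(\psi)\in F_2^d$.

Now write (4) as $Hz(\psi)=\mathrm{ev}(\psi)$, where

$$z(\psi)=\big(\psi(\varnothing),\mathrm{ev}(\partial_1\psi),\dots,\mathrm{ev}(\partial_l\psi)\big)\in\mathbb R^{1+ld}.$$

The kernel of $z$ is $\mathcal N'$, so $z$ has rank $k+t$. On our basis, both $z$ and $\mathrm{ev}$ have entries in $F_2$. Each of the $d$ rows of $H$ therefore satisfies $k+t$ independent affine equations over $F_2$. Since the entries of $H$ are algebraically independent,

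$$d(1+ld)\le\operatorname{trdeg}F_2+d(1+ld-k-t).$$

Together with (6), this gives $t(d-r|U|)\le D+lr^2$, contrary to the assumption on $d$. ■

**Proof (of Proposition 3)** Suppose $\Delta$ has infinite rank, and take $U$ from Lemma 5. Since $r\ge4$ and $l+q\ge3$, we have $D+1\le\frac54(l+q)r^2$. Hence

$$r|U|+D+lr^2\le\tfrac52(l+q)r^4+\tfrac94(l+q)r^2<d.$$

By Lemma 6, there are $D+1$ linearly independent vectors among the $\mathrm{ev}(\Delta_u)$, $u\in U$.

Let $F$ be generated by the weights and the entries of the $M_a$. We claim that these vectors lie in $F^d$. On $\mathcal V_U$, equation (4) is a linear system over $F$ for the matrix of $\mathrm{ev}$ in a basis of coordinate functions. It suffices to show that the solution is unique. The difference $\Gamma$ of two solutions satisfies

$$\Gamma\psi=\sum_{|y|=j}M_y\,\Gamma\big(\psi(y\,\cdot)\big)\qquad\text{for every }j.$$

Evaluation at finitely many strings gives a norm on $\mathcal V_U$, so the norm of $\psi(y\,\cdot)$ is polynomial in $j$. The nonnegative matrices $M_y$ have a geometrically small sum. Thus $\Gamma=0$.

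Now $p\Delta=0$ says that $\alpha^\top\mathrm{ev}(\Delta_u)=0$ for all $u$. Together with $\alpha^\top\mathbf 1=1$, this gives $D+2$ independent affine equations on $\alpha$ over $F$. Therefore

$$\operatorname{trdeg}F(\alpha)\le(D+ld^2)+(d-D-2)=ld^2+d-2.$$

Genericity requires at least $ld^2+d-1$, a contradiction. ■

**Proof (of Theorem 1)** Delete the states that no path of positive weight reaches. Each remaining state $i$ is reached with some weight $c>0$ by a path that reads some $y_0$ and writes some $u_0$. Then

$$c\,g_u(y)_i\le K(u_0u|y_0y)\le1.$$

So both automata are tame. Place them side by side, negate the initial weights of the second, and pad with unused states. The result is a tame automaton with $r=2s$ states that computes $K-K'$. Proposition 3 shows that $K-K'$ has finite rank.

With bounded insertions, each row of $K-K'$ has finite support. Finitely many rows span the others, so all rows vanish outside one finite set of outputs. Lemma 4(b) completes the proof. ■

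### 4.3 Mixed Language Models

**Proposition 7** *Let $p_0$ be any distribution on label strings with finite mean length, and let $0<\epsilon\le1$. Fix $s\ge2$, $d\ge48(l+q)s^4$, and language model matrices $M_a$ with algebraically independent entries. For almost every $\alpha$, Theorem 1 and Corollary 2 hold with $(1-\epsilon)p_0+\epsilon p$ in place of $p$.*

**Proof** Only the finite rank claim needs proof. Take $r=2s$, and suppose that $\Delta=K-K'$ has infinite rank. Equality of the output distributions means

$$\epsilon\,\alpha^\top\mathrm{ev}(\Delta_u)=-(1-\epsilon)\,p_0\Delta(u)\qquad\text{for all }u.$$

By Lemmas 5 and 6, at least $D$ independent equations remain after eliminating $\alpha_d$.

Split the possible pairs $(K,K')$ into countably many pieces. On each piece, fix the pattern of zero weights, $D$ of the equations, $D$ coordinates of $\alpha$, and an integer $j$. Require that all nonzero weights, and the absolute value of the selected minor, are at least $1/j$.

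Within a piece, changing each weight by at most $\eta$ changes the logarithm of a nonzero $K(u|y)$ by at most $j\eta(|y|+|u|+2)$. Since $K(u|y)\le1$, the same bound holds for $K(u|y)$ itself. The coefficients and right sides of the selected equations are thus bounded Lipschitz functions of the weights.

By Cramer's rule, the $D$ selected coordinates of $\alpha$ are Lipschitz functions of the weights and the other $d-1-D$ coordinates. A pair of $s$-state automata has fewer than $D$ weights. The exceptional $\alpha$ therefore lie in countably many Lipschitz images of subsets of $\mathbb R^{d-2}$, which form a null set in the simplex. ■

### 4.4 Necessity of the Conditions

**Proposition 8** *Let $\mathcal B=\mathcal A$, and let $p$ be any $d$-state language model. In each of the following cases there are noise models with $pK=pK'$ and the stated properties.*

*(a) They have at most $\max(d,l)+1$ states, $E_K(y)=0$, and $E_{K'}(y)\ge|y|-O(1)$.*

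*(b) They have bounded insertions and at most $6l\sqrt d$ states. They differ on arbitrarily long outputs, and $E_K-E_{K'}$ is unbounded.*

*(c) They have bounded insertions, $O(l)$ states, and different edit risks, provided that two one-symbol strings have positive probability.*

**Proof** (a) Let $K$ copy its input, which takes $l+1$ states. Let $K'$ discard its input in one state and then sample from $p$ using $d$ more states.

(b) Let $h\ge1$ be least with $l^{2h}>d$, so that $l^h\le l\sqrt d$. There is a nonzero $\phi:\mathcal A^{2h}\to[-\frac12,\frac12]$ with $\sum_z\phi(z)\alpha^\top M_z=0$. On input $zy'$ with $|z|=2h$, let $K$ output $y'$ with probability $\frac12+\phi(z)$ and $\varnothing$ otherwise. On shorter inputs it outputs $\varnothing$. Define $K'$ in the same way with $\phi=0$. Since $\sum_z\phi(z)p(zu)=0$ for all $u$, we have $pK=pK'$. However,

$$E_{K'}(zy')-E_K(zy')=\phi(z)|y'|.$$

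The automaton stores the first $h$ symbols in fewer than $2l^h$ states. On the next symbol it guesses the rest of $z$ and whether to copy, with weight $\frac12\pm\phi(z)$. Verifying the guess takes fewer than $2l^h$ states. Copying takes $l$ more, and a separate counter for short inputs takes $2h$. The total is at most $6l^h$.

(c) Let $a,b$ be the two strings and $c=\min(p(a),p(b))$. Let $K$ copy. Let $K'$ copy, except that it changes the whole input $a$ to $b$ with probability $c/p(a)$, and $b$ to $a$ with probability $c/p(b)$. ■

Part (c) shows that no language model of full support removes the exception for short outputs.

## 5. Convergence Rates of $\hat R$

We first apply (1) to all $s$-state models with bounded insertions. Their weight vectors $\theta$, with the $W_b$ strictly upper triangular, form the intersection $\Theta$ of a cube with an algebraic set. The map $\theta\mapsto pK_\theta$ is continuous in $\ell_1$ by dominated convergence, so the minimum in (1) exists.

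**Theorem 9** *For $p$ and $s$ as in Theorem 1, there are $C,c>0$ such that, for every $s$-state noise model with bounded insertions and every $n$,*

$$\mathsf E\sup_{0\le L\le1}|\hat R-R|\le Cn^{-c}+P(|\hat y|<2s).$$

**Proof** Put $Q_{u,y}(\theta,\theta')=K_\theta(u|y)-K_{\theta'}(u|y)$, a polynomial in the weights, and

$$\delta(\theta,\theta')=\sum_yp(y)\sum_{|u|\ge2s}|Q_{u,y}(\theta,\theta')|.$$

For $0\le L\le 1$, the two risks differ by at most $2\delta+P_\theta(|\hat y|<2s)$. By (2) and Jensen's inequality, it suffices to prove $\delta\le C\|pK_\theta-pK_{\theta'}\|_2^c$ for some $c\in(0,1]$. Constants may change from line to line.

Let $G_1,\dots,G_k$ be a monic lexicographic Gröbner basis of the ideal generated by the $Q_{u,y}$ with $|u|\ge2s$. Put $\gamma=\max_i|G_i|$. By Theorem 1, $\gamma$ vanishes at the points of $\Theta^2$ where $pK_\theta=pK_{\theta'}$.

Fix the pattern of zero weights, and delete the states that lie on no complete path of positive weight. As in the proof of Theorem 1, the products $T_{y_1}\cdots T_{y_N}$ are then bounded. So the geometric series for $J=(I-\sum_aT_a\otimes M_a)^{-1}$ converges, and

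$$pK_\theta(u)=(\lambda\otimes\alpha)^\top J(W_{u_1}\otimes I)J\cdots(W_{u_{|u|}}\otimes I)J(\rho\otimes\beta).$$

Thus $pK_\theta(u)$ is semialgebraic in $\theta$. Also, two such output distributions agree everywhere once they agree for $|u|<2sd$, by the dimension argument of Lemma 4(a) over $\mathbb R$.

The Łojasiewicz inequality states the following (Bochnak et al., 1998, Corollary 2.6.7). If $A$ and $B$ are continuous semialgebraic functions on a compact semialgebraic set, and $A$ vanishes wherever $B$ does, then $|A|\le C|B|^c$ for some $C,c>0$. It gives

$$\gamma\le C\max_{|u|<2sd}|pK_\theta(u)-pK_{\theta'}(u)|^c.\tag{7}$$

It remains to bound $\delta$ by a power of $\gamma$. Give polynomials the norm $\|\sum_mc_mx^m\|=\sum_m|c_m|e^{\omega\cdot m}$. Choose positive $\omega_1\gg\omega_2\gg\cdots$ so large that the leading term of each $G_i$ has at least twice the norm of the rest of $G_i$. A division step that removes a term of norm $t$ lowers the norm of the remaining polynomial by at least $t/2$. It adds a term of norm at most $t$ to a quotient. Every $Q$ in the ideal therefore has quotients of total norm at most $2\|Q\|$, and so $|Q|\le2\|Q\|\gamma$ on the cube.

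Only outputs with $|u|<s(|y|+1)$ occur. Their number and the norms $\|Q_{u,y}\|$ are at most exponential in $|y|+1$. Consequently, for every $N$,

$$\delta\le C^{N+1}\gamma+2P(|y|>N).$$

The tail is geometric. Taking $N$ to be a small multiple of $\log(1/\gamma)$ when $\gamma$ is small gives $\delta\le C\gamma^c$. Now apply (7). ■

For memoryless noise the whole model is identified, at the parametric rate.

**Theorem 10** *Fix $m\ge1$ and $0<\eta<1$. Let $s=1+q+\dots+q^m$, and let $p$ be as in Theorem 1. Apply (1) to the memoryless models with replacements of length at most $m$ and $w_a(\varnothing)\le1-\eta$ for all $a$. Uniformly over this family, both $\mathsf E\|\hat w-w\|_1$ and $\mathsf E\sup_{0\le L\le1}|\hat R-R|$ are $O(n^{-1/2})$. The same rate holds for the edit risk.*

**Proof** Regard $w_a$ as a polynomial in noncommuting output symbols, so that $K_w(\cdot|y)=w_{y_1}\cdots w_{y_N}$. Take $w,w'$ in the family, and real polynomials $v_a$ of degree at most $m$ with $\|v\|_1=1$. Define

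$$\Delta(\cdot|y)=\sum_{i=1}^Nw_{y_1}\cdots w_{y_{i-1}}\,v_{y_i}\,w'_{y_{i+1}}\cdots w'_{y_N}.$$

This is computed by a tame $2s$-state automaton, which passes once from the machine for $w$ to the machine for $w'$.

Choose $a$ with $v_a\ne0$, and order words by length and then lexicographically. For $y=a^N$, all $N$ summands have degree at least $N-1$ and leading coefficients of the same sign. Their greatest word does not cancel. The rows of $\Delta$ are thus polynomials of unbounded degree, so $\Delta$ has infinite rank. By Proposition 3, $p\Delta\ne0$.

By continuity and compactness, $\|p\Delta\|_2\ge c>0$ for all $(w,w',v)$. With $v=(w-w')/\|w-w'\|_1$ the sum telescopes, and we obtain

$$\|pK_w-pK_{w'}\|_2\ge c\|w-w'\|_1.$$

The first claim follows from (2). The others follow from $\|K_w(\cdot|y)-K_{w'}(\cdot|y)\|_1\le|y|\,\|w-w'\|_1$ and $\mathrm{ed}(y,\hat y)\le m|y|$. ■

## 6. An Efficient Algorithm for Overlap Scores

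We do not know how to solve (1) efficiently. For scores that count shared features, a different form of genericity gives a closed form estimator.

Let $\Phi$ map labels and outputs to binary vectors of a fixed dimension with at most $N$ ones. The *overlap score* is

$$S=\frac1N\,\mathsf E\langle\Phi(y),\Phi(\hat y)\rangle.$$

If $\Phi_g$ indicates that the $k$-gram $g$ occurs, $S$ measures the distinct $k$-grams shared by output and label. If the features are position–symbol pairs, $S$ is the per-symbol accuracy of a tagger.

Suppose that the labels follow

$$p_\xi(y)\propto p_0(y)e^{\langle\xi,\Phi(y)\rangle},\qquad \xi\sim \mathcal N(0,\sigma^2I),\quad 0<\sigma\le1,$$

where $\xi$ is drawn once and is known. The base distribution $p_0$ is arbitrary. Let $\hat v_g$ be the fraction of outputs with feature $g$. Our estimator is

$$\hat S=\frac1{N\sigma^2}\sum_g\xi_g\,\chi(\hat v_g),\qquad\chi(x)=\frac{\tau x}{\tau+x}.\tag{8}$$

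It takes one pass over the outputs. The function $\chi$ limits the effect of features that the predictor emits very often.

**Theorem 11** *Let $\mathcal K$ be any finite family of conditional distributions $K(u|y)$, fixed before $\xi$ is drawn. Let $0<\epsilon,\delta\le\frac12$ and $\Lambda=\log(2|\mathcal K|/\delta)$. Suppose that for all $\xi$ in an open convex set $\mathcal C$, each feature has probability at most $\pi$ under $p_\xi$, where*

$$0<\pi\le\sigma^2\epsilon^3/\Lambda.$$

*Take $\tau=\pi/\epsilon$. With probability at least $P(\xi\in\mathcal C)-\delta$, we have $\xi\in\mathcal C$ and, for every $K\in\mathcal K$,*

$$\mathsf E\big[\,|\hat S-S|\ \big|\ \xi\big]\le6\epsilon+\frac{\|\xi\|_2}{\sigma^2\sqrt{Nn}}.$$

**Proof** Fix $K$. Put $v(\xi)=\mathsf E\,\Phi(\hat y)$ and $w(\xi)=\chi(v(\xi))/N$, coordinatewise. The Jacobian of $w$ is

$$J_{gh}=\frac{\chi'(v_g)}N\operatorname{Cov}\big(\Phi_g(\hat y),\Phi_h(y)\big).$$

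We use $\sum_gv_g\le N$ and the elementary bounds

$$0\le1-\chi'(x)\le\min(1,2x/\tau),\qquad\chi(x)^2\le\tau x,\qquad x\chi'(x)^2\le\tau.$$

On $\mathcal C$ we have $\mathsf E\,\Phi_g(y)\Phi_g(\hat y)\le\pi$ and $\mathsf E\,\Phi_g(y)\le\pi$. Hence

$$|\operatorname{tr}J-S|\le2\pi/\tau+\pi\le3\epsilon.\tag{9}$$

For a unit vector $z$, the Cauchy–Schwarz inequality gives

$$\mathsf E\langle z,\Phi(y)\rangle^2\le N\pi,\qquad\mathsf E\Big(\sum_gz_g\chi'(v_g)\Phi_g(\hat y)\Big)^2\le N\tau.$$

Thus $\|J\|_{\rm op}\le\sqrt{\tau\pi}$. Row $g$ of $J$ has squared norm at most $v_g\pi/N$, so $\|J\|_F^2\le\pi$. Also $\|w\|_2^2\le\tau$.

Let $|t|\le1/(2\sqrt{\tau\pi})$. The map $\xi\mapsto\xi+tw(\xi)$ is injective on the convex set $\mathcal C$. The power series of the logarithm gives

$$\log\det(I+tJ)\ge t\operatorname{tr}J-t^2\|J\|_F^2.$$

The image of $\mathcal C$ has Gaussian measure at most 1. Changing variables therefore yields

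$$\mathsf E\Big[\mathbf 1_{\mathcal C}\exp\big(t(\operatorname{tr}J-\langle\xi,w\rangle/\sigma^2)\big)\Big]\le\exp\Big(t^2\big(\pi+\tfrac\tau{2\sigma^2}\big)\Big)\le e^{2t^2\tau/\sigma^2}.$$

Take $t=\pm\frac\sigma2\sqrt{\Lambda/\tau}$, which is admissible because $\Lambda\pi\le1$. Apply Markov's inequality and a union bound over the two signs and $\mathcal K$. Outside a subset of $\mathcal C$ of probability at most $\delta$,

$$|\operatorname{tr}J-\langle\xi,w\rangle/\sigma^2|\le3\sqrt{\Lambda\tau}/\sigma\le3\epsilon\qquad\text{for all }K\in\mathcal K.\tag{10}$$

Finally, $\chi$ is 1-Lipschitz and $\mathsf E\|\hat v-v\|_2^2\le N/n$. This bounds the expected distance between $\hat S$ and $\langle\xi,w\rangle/\sigma^2$ by the last term in the theorem. Combine it with (9) and (10). ■

The case $|\mathcal K|=1$ describes a completely arbitrary noise model that was fixed before the label distribution shifted from $p_0$ to $p_\xi$. Taking $|\mathcal K|=2^b$ allows any noise model with a $b$-bit description, even one chosen with knowledge of $\xi$.

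As an example, let labels have length $N$, let outputs have length at most $N$, and use $k$-gram features. Suppose that under $p_0$ any $k$ consecutive symbols take a given value with probability at most $\gamma^k$, conditionally on the other symbols, where $\gamma<1$. Changing those symbols changes at most $4k$ features. On the cube $\|\xi\|_\infty<\frac18\log(1/\gamma)$ we may therefore take $\pi=N\gamma^{k/2}$.

For fixed $l$, $\gamma$ and $\delta$, a variance $\sigma^2$ of order $1/k$ gives this cube probability at least $1-\delta$. The condition on $\pi$ then holds for some $k=O(\log(N\Lambda/\epsilon))$. For that $k$, estimator (8) has expected error at most $7\epsilon$, with sample size and running time polynomial in $N$, $\Lambda$ and $1/\epsilon$.

## 7. Discussion

We have shown that a known, generic language model of polynomial size can replace labels in evaluating any finite-state noise model, apart from the unavoidable ambiguity described in Section 4.

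Most work on unsupervised risk estimation uses several predictors or views that are conditionally independent given the label (Dawid and Skene, 1979; Jaffe et al., 2015). Steinhardt and Liang (2016) extend that approach to hidden Markov outputs, whose positions are aligned with the labels. Generic identifiability theorems for hidden Markov models (Allman et al., 2009) do not give Theorem 1. The composition of a language model with a transducer is a highly constrained model, and our statement covers every noise model.

The closest work concerns decipherment and learning from unpaired sequences (Knight et al., 2006). Mariooryad et al. (2022) and Wang et al. (2023) give identifiability conditions for models that act position by position. The former also point out that the prior needs correlations longer than the channel can produce on its own. Theorem 1 and Proposition 8 make a version of this principle quantitative. Goldwasser et al. (2023) bound the error of unsupervised translation for finite families of translators under random models of language. We know of no earlier identifiability theorem that covers all stochastic finite-state channels with unknown alignment.

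Several of our tools have a long history. Defeating a whole parametric family by more generic equations than it has parameters is familiar from Heintz and Schnorr (1980) and Sauer et al. (1991). Our additions are the small witness of Lemma 5, the injectivity result of Lemma 6, and the passage from finite rank to error rates. Estimator (8) rests on the identity of Stein (1981), and its analysis on the Gaussian change of variables studied by Ramer (1974). It is related to the trace method of Janzing et al. (2010) and to the watermark detector of Kirchenbauer et al. (2023). In our setting the label distribution plays the role of the watermark.

Our results are theoretical and have clear limits. For fixed alphabets, the number of states needed in Theorem 1 lies between order $s^2$ and order $s^4$, and we have not closed this gap. Sections 4 and 5 assume that $p$ is known exactly. The constants in Section 5 are not explicit, so those theorems do not give a sample complexity polynomial in $s$. Theorem 11 is efficient, but it concerns overlap scores with rare features and does not cover edit distance. An efficient estimator of the edit error rate for general finite-state noise remains open.
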